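\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}

\title{A Short Proof of the Approximation Theorem for Memory Allocation in
Distributed Storage Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A file of $F$ symbols is encoded into $T$ symbols, which are placed on $n$
nodes, where $F\le T\le nF$. A receiver reads $r\le n$ of the nodes. Sardari,
Restrepo, Fekri and Soljanin showed that the least number of unsuccessful
receivers, suitably normalized, changes by at most $2(r-1)^2/n$ if the nodes
are drawn with replacement. We prove their theorem in a few lines, with the
smaller error $\binom r2/n$, whose coefficient is optimal. The only estimate
is a known union bound on repeated draws. We also consider the reading of the
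theorem in which the node fractions are arbitrary real numbers. In that
reading the upper bound is false, and we prove it with an optimal correction
of $r/n$.
\end{abstract}

\section{Introduction}
Coding allows a storage network to keep a file without placing a full copy on
any node. With a $(T,F)$ MDS code, any $F$ of the $T$ encoded symbols determine
the file, and the designer only has to decide how many symbols each node
receives. Naor and Roth~\cite{NR} studied the least total storage with which
every node can recover the file from its neighborhood. Leong, Dimakis and
Ho~\cite{LDH} fixed the budget $T$ instead, and asked for the allocation that
serves the largest number of $r$-subsets of the $n$ nodes.

Sardari, Restrepo, Fekri and Soljanin~\cite[Theorem~1]{SRFS} proved that, for
$r\ll\sqrt n$, little is lost if the $r$ nodes are drawn independently. Their
proof has three lemmas. It puts a second distribution on the vectors with
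distinct entries, computes its total variation distance from the uniform one,
and estimates the resulting product. A triangle inequality then reconciles
the two normalizations, at the price of doubling the error. None of these
steps is needed. The two quantities in the theorem are the probabilities of
two \emph{nested} events in one space, and a union bound compares them.

This way of counting repeated draws is not new. The bound $\binom r2/n$ is the
classical birthday estimate; see Freedman~\cite{Fr}. Lov\'asz and
Szegedy~\cite[Lemma~2.1]{LS} use the count for graph homomorphisms. Closest to
our setting, Alon, Huang and Sudakov~\cite[proof of Lemma~3.3]{AHS} and Alon
et al.~\cite[proof of Theorem~2.1]{AFHRRS} apply it to subsets of small total
weight, in their work on fractional matchings. Our proof is simpler than the
one in~\cite{SRFS}, which is the only proof we know of the theorem itself. It
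is not simpler than the count in~\cite{AHS,AFHRRS}, which it reuses, and we
have found no way to shorten that count. Indeed, a birthday estimate is
already contained in the case $F=T=1$ of the theorem.

Beyond the short derivation, we show that the error coefficient is optimal and
settle an ambiguity in the statement. The variables of the approximate
problem are defined in~\cite{SRFS} as fractions of the $n$ nodes, and the proof
there treats them as such. However, the displayed constraints do not require
them to be multiples of $1/n$. We treat both readings.

Section~\ref{sec:problem} sets up the problem and states the main result,
which is proved in Section~\ref{sec:proof}. Section~\ref{sec:real}, which is
not needed for that proof, deals with real fractions. A numerical example is
given in Section~\ref{sec:conclusion}.

\section{The Allocation Problem}
\label{sec:problem}

\subsection{Problem Statement}
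Fix integers $1\le r\le n$ and $1\le F\le T\le nF$, and write
$[n]=\{1,\ldots,n\}$. An \emph{allocation} is a vector $x=(x_1,\ldots,x_n)$ of
nonnegative integers with sum $T$. An $r$-subset $S\subseteq[n]$ is
\emph{unsuccessful} if $\sum_{i\in S}x_i<F$. Our notation is as follows.
\begin{itemize}
\item[-] $\Psi(x)$ is the number of unsuccessful $r$-subsets.
\item[-] $s_1,\ldots,s_r$ are independent uniform elements of $[n]$.
\item[-] $E_x$ is the event $x_{s_1}+\cdots+x_{s_r}<F$.
\end{itemize}
The quantity to be approximated is
\[
\psi:=\frac{r!}{n^r}\min_x\Psi(x),
\]
where the minimum is over all allocations.

\subsection{Main Result}
A \emph{profile} is a probability distribution
$\alpha=(\alpha_0,\ldots,\alpha_F)$ on $\{0,\ldots,F\}$ with mean $T/n$. There
is none if $T>nF$, which is why such budgets are excluded. For independent
$Y_1,\ldots,Y_r$ with distribution $\alpha$, put
\[
\varphi(\alpha):=\Prob(Y_1+\cdots+Y_r<F).
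\]
Let $\A$ be the set of profiles, and let $\A_n$ consist of those whose entries
are multiples of $1/n$.

An allocation $x$ with all $x_i\le F$ has a profile $\alpha(x)$, whose $k$th
entry is the fraction of nodes with $x_i=k$. These profiles make up exactly
$\A_n$. Since $x_{s_1},\ldots,x_{s_r}$ are independent with distribution
$\alpha(x)$, we have
\begin{equation}
\label{eq:phi}
\varphi(\alpha(x))=\Prob(E_x),
\end{equation}
which is the definition of $\varphi$ in~\cite{SRFS}.

\begin{theorem}
\label{thm:main}
For $1\le r\le n$ and $1\le F\le T\le nF$,
\[
\min_{\alpha\in\A_n}\varphi(\alpha)-\frac1n\binom r2
\;\le\;\psi\;\le\;\min_{\alpha\in\A_n}\varphi(\alpha).
\]
\end{theorem}

Since $\binom r2\le(r-1)^2$ for every $r\ge1$, this contains
\cite[Theorem~1]{SRFS}, in which the error term is $2(r-1)^2/n$.

\section{Proof of the Main Result and Discussion}
\label{sec:proof}
We begin with the count of~\cite{AHS,AFHRRS} for a fixed allocation, and then
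minimize.

\begin{lemma}
\label{lem:count}
Every allocation $x$ satisfies
\[
0\le\Prob(E_x)-\frac{r!}{n^r}\Psi(x)\le\frac1n\binom r2 .
\]
\end{lemma}
\begin{IEEEproof}
An unsuccessful subset can be listed in $r!$ orders, so $r!\Psi(x)/n^r$ is the
probability that $E_x$ occurs and $s_1,\ldots,s_r$ are distinct. The
difference above is therefore the probability that $E_x$ occurs and $s_i=s_j$
for some $i<j$. There are $\binom r2$ pairs $i<j$, and
$\Prob(s_i=s_j)=1/n$ for each.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Cutting every $x_i>F$ down to $F$ makes no new subset unsuccessful. As
$T\le nF$, the removed symbols can be put on other nodes without any node
exceeding $F$. Hence $\Psi$ attains its minimum on the allocations with all
$x_i\le F$. Take minima over these allocations in Lemma~\ref{lem:count}, and
use~\eqref{eq:phi}.
\end{IEEEproof}

To see that nothing is wasted, take $F=T=1$ and $n\ge2$. One node holds the
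file, and $\A=\A_n$ has the single element $\alpha=(1-1/n,1/n)$. Thus
\begin{equation}
\label{eq:sharp}
\varphi(\alpha)-\psi=\frac{(n-1)^r-(n-1)(n-2)\cdots(n-r)}{n^r}.
\end{equation}
For fixed $r$ this is $\binom r2/n+O(n^{-2})$, so the coefficient $\binom r2$
in Theorem~\ref{thm:main} cannot be lowered. Moreover, \eqref{eq:sharp} equals
$(1-1/n)^r$ times the probability of a repetition among $r$ uniform draws from
$n-1$ objects. Any proof of the theorem therefore proves a birthday estimate,
and the proof above makes no other estimate.

\section{Optimization over Real Profiles}
\label{sec:real}
We now let $\alpha$ range over all of $\A$. The minimum of $\varphi$ exists,
because $\varphi$ is a polynomial and $\A$ is compact.

\begin{theorem}
\label{thm:real}
For $1\le r\le n$ and $1\le F\le T\le nF$,
\[
\min_{\alpha\in\A}\varphi(\alpha)-\frac1n\binom r2
\;\le\;\psi\;\le\;\min_{\alpha\in\A}\varphi(\alpha)+\frac rn .
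\]
For each $r$, neither coefficient, $\binom r2$ or $r$, can be replaced by a
smaller number independent of $n$, $F$ and $T$.
\end{theorem}

Thus, if \cite[Theorem~1]{SRFS} is read over $\A$, its lower bound holds, but
its upper bound has counterexamples for every $r$. For $r\ge2$ the stated
accuracy survives in two-sided form: $r\le2(r-1)^2$, so
$|\psi-\min_{\A}\varphi|\le2(r-1)^2/n$.

The upper bound uses the standard device of rounding a distribution to its
quantiles. {\L}uczak, Mieczkowska and
\v{S}ileikis~\cite[Lemmas~3.1 and~3.2]{LMS} pass from distributions to node
weights by a limiting argument, and error terms of the same two forms as ours
occur in~\cite[Section~8]{EMT}. We claim no novelty for the technique.

\begin{lemma}
\label{lem:round}
For every $\alpha\in\A$ there is an allocation $x$ with
$\Prob(E_x)\le\varphi(\alpha)+r/n$.
\end{lemma}
\begin{IEEEproof}
Cut $(0,n]$ into consecutive intervals of lengths
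$n\alpha_0,\ldots,n\alpha_F$, each open on the left and closed on the right.
Let $Q$ take the values $0,\ldots,F$ on them, respectively. Then $Q$ is
nonnegative and nondecreasing, with integral $T$. Put $x_i=Q(i)$ for $i<n$.
Since $Q(i)\le\int_i^{i+1}Q(t)\,dt$, this uses at most $T$ symbols. Give the
remaining symbols to node $n$.

Let $t_1,\ldots,t_r$ be independent and uniform on $(0,n]$. We may take
$Y_j=Q(t_j)$ and $s_j=\lceil t_j\rceil$. Then $x_{s_j}\ge Y_j$ unless $s_j=n$.
Hence $E_x$ implies that $\sum_jY_j<F$ or that some $s_j$ equals $n$. The
latter event has probability at most $r/n$.
\end{IEEEproof}

The next lemma uses the well-known random partition argument recalled
in~\cite[Section~1]{AHS}.

\begin{lemma}
\label{lem:example}
Let $\ell\ge2$ and $m\ge1$ be integers, and put $n=\ell r$, $F=mr$ and
$T=nm-1$. Then
\[
\psi-\min_{\alpha\in\A}\varphi(\alpha)\ge
\frac rn\left(\frac{r!}{n^r}\binom nr-\frac1m\right).
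\]
\end{lemma}
\begin{IEEEproof}
Fix an allocation and split the nodes uniformly at random into $\ell$ blocks
of size $r$. Since $T<\ell F$, some block is unsuccessful. Each block is a
uniform $r$-subset, so at least a fraction $1/\ell=r/n$ of all $r$-subsets are
unsuccessful. This gives $\psi\ge\frac rn\cdot\frac{r!}{n^r}\binom nr$.

On the other hand, $\alpha_0=1/(nm)$ and $\alpha_m=1-1/(nm)$ define a profile.
For it, $\sum_jY_j<F$ only if some $Y_j$ is zero, so
$\varphi(\alpha)\le r/(nm)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:real}]
The lower bound follows from Theorem~\ref{thm:main}, since $\A_n\subseteq\A$.
The upper bound follows from Lemmas~\ref{lem:count} and~\ref{lem:round}. The
coefficient $\binom r2$ is optimal by~\eqref{eq:sharp}. The coefficient $r$ is
optimal because, for fixed $r$, the expression in parentheses in
Lemma~\ref{lem:example} tends to $1$ as $\ell,m\to\infty$.
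\end{IEEEproof}

\section{Numerical Example and Conclusion}
\label{sec:conclusion}
Let $n=4$, $r=2$, $F=4$ and $T=7$. Of two complementary pairs of nodes, at
least one is unsuccessful. Hence $\Psi\ge3$, with equality at $(2,2,2,1)$, and
$\psi=3/8$. The real profile with $\alpha_0=1/8$ and $\alpha_2=7/8$ has
\[
\varphi(\alpha)=1-\left(\frac78\right)^2=\frac{15}{64}<\frac38 .
\]
This profile asks for half of a node to be left empty, and it performs better
than any allocation on four nodes.

For profiles that come from allocations, the approximation theorem
of~\cite{SRFS} follows from one union bound, with error $\binom r2/n$. Real
profiles may be used as well, provided that $r/n$ is added to the upper bound
to pay for rounding.

\end{document}
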